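# What Does Exploration Cost on a Continuous Action Set?

Claude

*Autonomous unpublished manuscript*

## Abstract

For finitely many actions, the Graves–Lai formula gives the optimal regret exactly to leading order. We prove its counterpart for continuous action sets, where regret grows like $\sqrt T$. On every compact action set, and at almost every parameter $\theta$, the local minimax regret is asymptotically $C(\theta)\sqrt T$, where $C(\theta)$ is the value of an explicit optimal-design problem. The optimal Bayes regret is the prior average of this quantity, and a single prior-free policy attains it. The theorem covers linear, generalised linear and contextual bandits, as well as linear partial monitoring. It requires neither smoothness nor convexity of the action set. The main step is a recentring argument, which shows that the costs of exploration and of estimation add up for every adaptive policy. It follows that LinUCB with a fixed width, valid or not, never attains a positive optimal constant. On smooth, strongly convex action sets it can miss that constant by an arbitrarily large factor.

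## 1 Introduction

A learner chooses actions $x_1,\dots,x_T$ from a compact set $\mathcal X$, facing an unknown parameter $\theta\in\Theta\subset\mathbb R^d$. Action $x$ earns mean reward $f(\theta,x)$ and produces an observation with law $P_{\theta,x}$. The optimal value, the gaps and the expected regret are

$$
J(\theta)=\max_{x\in\mathcal X}f(\theta,x),\qquad \Delta_\theta(x)=J(\theta)-f(\theta,x),\qquad R_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\Delta_\theta(x_t).
$$

In a linear bandit, $f(\theta,x)=\langle\theta,x\rangle$, the observation is the noisy reward, and $J$ is the support function of $\mathcal X$.

Ben Yahmed et al. (2026) study $\alpha$-LinUCB, which maximises $\langle\hat\theta_t,x\rangle+\alpha\|x\|_{V_t^{-1}}$ for the ridge estimate $\hat\theta_t$ and design matrix $V_t$. When $J^2$ is $M$-smooth and $m$-strongly convex, they show that curvature forces exploration for every $\alpha>0$. At the standard width they obtain regret $O(\frac Mm d\sqrt{T\log T})$, up to iterated logarithms, and ask whether the gap to the $\Omega(d\sqrt T)$ lower bound can be closed.

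That lower bound concerns the worst action set. To judge an algorithm, or the role of curvature, one needs to answer a finer question: *what is the smallest regret achievable on a given action set?*

Call a finitely supported nonnegative measure $\xi$ on $\mathcal X$ a *design*. Let $\Delta_\theta(\xi)$ be its total gap and $I_\theta(\xi)$ its total Fisher information. Let $H_\theta$ be the Hessian, in the parameter, of the gap of the action that is optimal at $\theta$. Our answer is

$$
C(\theta)=\inf_{\xi:\ I_\theta(\xi)\succ0}\mathcal V_\theta(\xi),\qquad \mathcal V_\theta(\xi)=\Delta_\theta(\xi)+\tfrac12\operatorname{tr}\big(H_\theta I_\theta(\xi)^{-1}\big).\tag{1}
$$

- *The exact regret.* Both the local minimax regret and the Bayes regret are governed by $C(\theta)\sqrt T$ (Theorem 1). The lower bound holds for all adaptive policies. The matching policy explores and then commits, with a safeguard near ties.
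- *Explicit constants.* In a linear bandit with noise variance $\sigma^2$, we have $C\le(d-1)\sigma$ on every action set, whatever $M/m$ is. We also evaluate $C$ for logistic bandits and contextual pricing (Proposition 3). In general $C$ depends on the whole action set, because distant actions can be the cheapest source of information.
- *Limits of optimism.* No policy that ignores the horizon attains a positive optimal Bayes constant (Theorem 2). On smooth, strongly convex sets, LinUCB pays at least $(d-1)\sigma\sqrt T$ asymptotically, even when $C$ is arbitrarily small (Theorem 4).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|v|_H^2=v^\top Hv$. Derivatives are taken in the parameter. The map $x^\star(\theta)$ is a fixed Borel selection of optimal actions. The letter $c$ denotes constants that depend only on the model and on any subscripts shown.

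## 2 Related work

The closest results balance an exploration cost against an inverse-information loss, as (1) does. Colin et al. (2022) propose such an objective as an approximate model of regret in adaptive control, assuming that the two costs add. The preprint arXiv:2612.11287 obtains sharp regret constants in a model where exploitation carries no identifying information. In a bandit, every round can contribute to both terms, and proving additivity is the main difficulty.

**Exact asymptotics.** Lai and Robbins (1985) and Graves and Lai (1997) determine the coefficient of $\log T$ in problems with separated actions. Lai (1987) treats Bayes regret. Lattimore and Szepesvári (2017) use the linear version of this theory to show that optimism can be far from optimal. Theorems 1 and 4 are analogues of these results at the scale $\sqrt T$. One conclusion is reversed: with two Gaussian arms, explore-then-commit loses a factor of two (Garivier et al., 2016).

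**Curved action sets.** Rusmevichientong and Tsitsiklis (2010) establish the rate $d\sqrt T$ on the sphere. Zhang et al. (2025) prove local minimax optimality on ellipsoids up to a constant factor. Worst-case bounds without logarithms appear in arXiv:2612.23457 and arXiv:2612.40460. Abeille et al. (2021) give local minimax rates for logistic bandits on the ball. These results identify rates and leave the leading constant open.

**Lower-bound tools.** The van Trees inequality (Gill and Levit, 1995) yields $\sqrt T$ lower bounds in dynamic pricing (Keskin and Zeevi, 2014; Chai et al., 2024). We use the same integration by parts, conditionally on the data. The second term of (1) also governs task-optimal experiment design (Wagenmaker et al., 2021). Our general protocol is that of Foster et al. (2021).

## 3 Assumptions

The set $\Theta$ is compact and convex with nonempty interior, and $\mathcal X$ is a compact metric space. All kernels are measurable. Policies may be randomised and, unless stated otherwise, may depend on $T$.

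**Assumption 1 (Rewards).** For $\theta$ in a neighbourhood of $\Theta$, the functions $f$, $\nabla f$ and $\nabla^2f$ exist and are jointly continuous in $(\theta,x)$. For almost every $\theta$, the matrix $\nabla^2f(\theta,x)$ is the same at all optimal actions $x$.

The last condition holds if $f$ is affine in $\theta$, or if the optimal action is unique for almost every $\theta$.

**Assumption 2 (Observations).** The law $P_{\theta,x}$ has density $e^{\ell(\theta;x,y)}$ with respect to a measure $\nu_x$, where $\ell$ is concave and $C^2$ in $\theta$. Put $G=-\nabla^2\ell$. There is a constant $L$ such that, for all $\theta,\theta'\in\Theta$ and all $x,y$:

1. Under $P_{\theta,x}$, we have $\mathbb E\nabla\ell=0$, $\ \mathbb E\nabla\ell\nabla\ell^\top=\mathbb EG=:I_\theta(x)$ and $\mathbb E|\nabla\ell|^4\le L$.
2. $\|G(\theta;x,y)\|\le L$, and $G$ is $L$-Lipschitz in $\theta$.
3. $I_\theta(x)\preceq(1+L|\theta-\theta'|)\,I_{\theta'}(x)$.
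4. Some fixed design $\xi_0$ satisfies $I_\theta(\xi_0)\succeq\mathrm{Id}$.

Condition 4 is identifiability. Subject to it, the assumptions cover the following models.

- *Linear and generalised linear bandits.* Take any compact $\mathcal X\subset\mathbb R^d$ and $\ell=(y\langle\theta,x\rangle-b(\langle\theta,x\rangle))/\sigma^2$, with $b$ finite on $\mathbb R$ and $b''>0$. The mean reward is $\mu(\langle\theta,x\rangle)$, where $\mu=b'$.
- *Contextual bandits.* Take i.i.d. contexts, compact context and arm spaces, and continuous features. An action is a randomised decision rule, viewed as a joint law of context and arm. These laws form a compact metric space under weak convergence. The observation includes the context and the arm.
- *Linear partial monitoring.* The reward is linear in $\theta$, and the learner sees $A(x)\theta$ plus standard Gaussian noise, for a continuous matrix-valued map $A$. This includes Gaussian semi-bandit and duelling feedback.

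The function $J$ is convex up to a quadratic. By Alexandrov's theorem (Evans and Gariepy, 2015, Theorem 6.9), it has a second-order Taylor expansion almost everywhere. Call an interior point $\theta$ *regular* if this expansion exists and the last condition of Assumption 1 holds at $\theta$. At such a point, define

$$
H_\theta=\nabla^2J(\theta)-\nabla^2f(\theta,x^\star(\theta)).
$$

Then $\Delta_{\theta+v}(x^\star(\theta))=\frac12v^\top H_\theta v+o(|v|^2)$, so $H_\theta\succeq0$. Thus (1) is defined almost everywhere.

## 4 Main results

Define the local minimax regret by

$$
\mathcal M_T(\theta,K)=\inf_{\text{policies}}\ \sup_{\theta'\in\Theta:\ |\theta'-\theta|\le KT^{-1/4}}R_T(\theta').
$$

**Theorem 1 (Exact regret).** Let Assumptions 1 and 2 hold. Then $C$ is integrable over $\Theta$, and the following hold.

(a) For almost every $\theta$ and every $K\ge1$,

$$
C(\theta)-\frac c{K^2}\ \le\ \liminf_{T\to\infty}\frac{\mathcal M_T(\theta,K)}{\sqrt T}\ \le\ \limsup_{T\to\infty}\frac{\mathcal M_T(\theta,K)}{\sqrt T}\ \le\ C(\theta).
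$$

(b) For every policy and every prior density $\pi$ on $\Theta$,

$$
\liminf_{T\to\infty}\frac1{\sqrt T}\int R_T\,\pi\,d\theta\ \ge\ \int C\,\pi\,d\theta .
$$

(c) There is a policy for which

$$
\int_\Theta\Big|\frac{R_T(\theta)}{\sqrt T}-C(\theta)\Big|\,d\theta\ \longrightarrow\ 0 .
$$

In particular, for every bounded prior density, the optimal Bayes regret is $\big(\int C\pi+o(1)\big)\sqrt T$. One policy attains it for all such priors.

The policy in (c) uses the horizon, and this cannot be avoided.

**Theorem 2 (The horizon is needed).** Under the same assumptions, every policy that does not depend on $T$ satisfies, for every prior density $\pi$,

$$
\limsup_{T\to\infty}\frac1{\sqrt T}\int R_T\,\pi\,d\theta\ \ge\ 1.0008\int C\,\pi\,d\theta .
$$

We have not optimised the factor. The theorem applies to Thompson sampling and to LinUCB with any fixed width.

**Proposition 3 (Values of the constant).** Let $\theta\ne0$ be regular.

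(a) *Linear bandits.* With $N(0,\sigma^2)$ noise, on any compact action set spanning $\mathbb R^d$,

$$
C(\theta)\le\sigma\operatorname{rank}H_\theta\le(d-1)\sigma .
$$

If $J(\theta)\ne0$, then $C(\theta)>0$ exactly when $H_\theta\ne0$.

(b) *Generalised linear bandits on the unit ball.* For $d\ge2$ and $S=|\theta|$,

$$
C(\theta)=(d-1)\sigma\sqrt{\frac{2\mu'(S)}{S\,\varrho(S)}},\qquad \varrho(S)=\sup_{-1<u<1}\frac{\mu'(Su)(1-u^2)}{\mu(S)-\mu(Su)} .
$$

In the linear case this equals $(d-1)\sigma$. In the logistic case, where $\sigma=1$, it is asymptotic to $(d-1)\sqrt{2\mu'(S)/S}$ as $S\to\infty$.

(c) *Contextual pricing.* A customer with context $z$, offered a price $p$ from a compact interval in $(0,\infty)$, has demand $\langle\theta_1,z\rangle-p\,s(z)+N(0,\sigma^2)$, where $s(z)=\langle\theta_2,z\rangle$. The reward is the revenue. Suppose that $s>0$ and the optimal price is interior throughout the compact support of $z$. Suppose also that $I_\theta(x^\star(\theta))$ has a one-dimensional kernel. Then

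$$
C(\theta)=\sigma\sqrt{J(\theta)/s_{\max}},
$$

where $s_{\max}$ is the maximum of $s$ on the support.

For large $S$, the logistic constant is smaller by a factor $\sqrt{2/S}$ than the scale $d\sqrt{\mu'(S)}$ of Abeille et al. (2021). The saving comes from exploring with actions nearly orthogonal to $\theta$. In pricing, the best designs experiment only on the most price-sensitive customers.

## 5 Proof sketch

The full proofs are in Appendices A–E.

### 5.1 The lower bound

Let $\xi=T^{-1/2}\sum_t\delta_{x_t}$ be the design that the policy actually plays. Bounding each term of (1) by the regret separately gives only their maximum, which loses a factor of two. We obtain their sum in three steps.

*Step 1.* Freeze the actions and regard their regret as a function of the parameter. At scale $T^{-1/4}$, this function is a quadratic with Hessian $TH$, whatever the policy did. If $\bar\theta$ minimises it, then approximately

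$$
\frac1{\sqrt T}\sum_t\Delta_\theta(x_t)\ \ge\ \Delta_{\bar\theta}(\xi)+\frac{\sqrt T}2|\theta-\bar\theta|_H^2 .
$$

*Step 2.* The point $\bar\theta$ depends only on the data, so it is an estimator. A Cramér–Rao inequality for the posterior bounds the posterior mean of the last term below by about $\frac12\operatorname{tr}(HI_{\bar\theta}(\xi)^{-1})$.

*Step 3.* The two terms now form the objective (1) at $\bar\theta$, so their sum is at least about $C(\bar\theta)$. The function $C$ need not be continuous. However, the Lebesgue density theorem lets us move $\bar\theta$ by $o(T^{-1/4})$ to a point where $C$ and $H$ have nearly the right values.

### 5.2 The upper bound

Playing each action $\sqrt T\xi(x)$ times and then committing costs $(\mathcal V_\theta(\xi)+o(1))\sqrt T$. A short pilot phase suffices to choose $\xi$.

Near ties, commitment can cost much more than $\sqrt T$. The policy therefore tests whether its chosen action is stable under changes of the parameter, and keeps exploring if it is not. A maximal inequality for the second derivative of $J$ shows that the extra cost is integrable over $\Theta$.

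## 6 Distant actions matter: a failure case for LinUCB

Call $\mathcal X$ *smooth and strongly convex* if it meets the assumption of Ben Yahmed et al. (2026). That is, $\mathcal X$ lies in the unit ball and contains a neighbourhood of the origin, and $J^2$ is smooth and strongly convex.

**Theorem 4 (Unbounded suboptimality).** Consider a linear bandit with $N(0,\sigma^2)$ noise and $d\ge2$. Run $\alpha$-LinUCB with a fixed regulariser, and with $\alpha$ and $1/\alpha$ at most polylogarithmic in $T$. On every smooth, strongly convex action set, and for every prior density $\pi$,

$$
\liminf_{T\to\infty}\frac1{\sqrt T}\int R_T\,\pi\,d\theta\ \ge\ (d-1)\sigma .
$$

For every $\delta>0$, there are such an action set and a bounded prior density with $\int C\pi\le\delta$.

The permitted widths include every constant and the standard choice of order $\sqrt{d\log T}$. For all of them, LinUCB soon confines itself to a neighbourhood of the optimal action. Exploration within that neighbourhood costs $\sigma\sqrt T$ per curved direction. Near a sharply rounded corner, distant actions are much cheaper sources of information.

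## Conclusion

Formula (1) determines the coefficient of $\sqrt T$ in the optimal regret on an arbitrary compact action set. Measured against it, LinUCB is limited by where and when it explores, and no constant width removes either limitation.

Our results are asymptotic in $T$ for a fixed model with a known noise family. When $C$ vanishes, they give only $o(\sqrt T)$. The optimal policy is not designed to be computationally efficient. Finite-time versions, non-concave likelihoods and the exact constant for horizon-free policies are not treated here.

## Appendix A. Regularity of the gaps

Multiply $f$ by a smooth cutoff in $\theta$ that equals one near $\Theta$. We may then assume that $f$ is defined on $\mathbb R^d\times\mathcal X$, vanishes for large $|\theta|$, and satisfies $\|\nabla^2f\|\le L_0$. The function $g=J+\frac{L_0}2|\cdot|^2$ is convex. Wherever $J$ is differentiable, set

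$$
\Psi(\theta)=1+\sup_{x\in\mathcal X,\ v\ne0}\frac{|\Delta_{\theta+v}(x)-\Delta_\theta(x)-\langle\nabla\Delta_\theta(x),v\rangle|}{|v|^2}.
$$

This is finite at regular points, where $\|H_\theta\|\le2\Psi(\theta)$.

**Lemma 5 (Comparison of gaps).** We have $\int_\Theta\sqrt\Psi<\infty$. Moreover, writing $\Psi=\Psi(\theta)$,

$$
|\nabla\Delta_\theta(x)|^2\le4\Psi\Delta_\theta(x),\qquad \tfrac12\Delta_\theta(x)-3\Psi|v|^2\le\Delta_{\theta+v}(x)\le2\Delta_\theta(x)+2\Psi|v|^2.\tag{2}
$$

*Proof.* The first inequality follows from $\Delta_{\theta+v}(x)\ge0$ at $v=-\nabla\Delta_\theta(x)/(2\Psi)$. The other two follow from it, the definition of $\Psi$ and the AM–GM inequality.

For integrability, let $D(v)=g(\theta+v)-g(\theta)-\langle\nabla g(\theta),v\rangle$. Then $\Psi\le1+L_0+\sup_vD(v)/|v|^2$. By convexity, $D(v)\le d^{-1}\sum_iD(dv_ie_i)$, where the $e_i$ are the coordinate vectors.

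On any line parallel to $e_i$, the second derivative of $g$ is a measure. It is bounded by $L_0$ times Lebesgue measure plus a measure $\nu$ of mass at most $c$. Hence $D(te_i)\le2t^2(L_0+\nu^*(\theta))$, where $\nu^*$ is the Hardy–Littlewood maximal function of $\nu$ on that line.

The weak-type inequality bounds the length of $\{\nu^*>\lambda\}$ by $c/\lambda$. By Fubini's theorem, $\{\theta\in\Theta:\Psi(\theta)>\lambda\}$ has volume at most $c/\lambda$. Thus $\sqrt\Psi$ is integrable. ∎

The design $\sqrt{\Psi(\theta)}\,\xi_0$ gives $C\le c\sqrt\Psi$. For each $\xi$, the objective in (1) is continuous in the pair $(\theta,H)$. By Assumption 2(3), invertibility of $I_\theta(\xi)$ does not depend on $\theta$. An infimum of continuous functions on a separable metric space is the infimum of a countable subfamily. So there are designs $\xi_1,\xi_2,\dots$ with

$$
C(\theta)=\inf_{j\ge1}\mathcal V_\theta(\xi_j)\quad\text{at every regular }\theta.\tag{3}
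$$

In particular, $C$ is measurable and integrable.

Now fix a regular $\theta_0$. Write $H=H_{\theta_0}$ and $H(x)=\nabla^2J(\theta_0)-\nabla^2f(\theta_0,x)$. Uniformly in $x$,

$$
\Delta_{\theta_0+v}(x)=\Delta_{\theta_0}(x)+\langle\nabla\Delta_{\theta_0}(x),v\rangle+\tfrac12v^\top H(x)v+o(|v|^2).\tag{4}
$$

The map $H(\cdot)$ is continuous and equals $H$ wherever $\Delta_{\theta_0}$ vanishes. By compactness, for every $\eta>0$,

$$
\|H(x)-H\|\le\eta+c_{\eta,\theta_0}\Delta_{\theta_0}(x)\quad\text{for all }x.\tag{5}
$$

**Lemma 6 (Loss of a greedy action).** Let $\theta,\theta'\in\Theta$ and $\tau^2=|\theta-\theta_0|^2+|\theta'-\theta_0|^2$. Then $\Delta_\theta(x^\star(\theta'))\le12\Psi(\theta_0)\tau^2$. Moreover, as $\tau\to0$,

$$
\Delta_\theta(x^\star(\theta'))=\tfrac12|\theta-\theta'|_H^2+o(\tau^2).
$$

*Proof.* Let $x=x^\star(\theta')$ and $v'=\theta'-\theta_0$. By (2), $\Delta_{\theta_0}(x)\le6\Psi(\theta_0)|v'|^2$. A second use of (2) gives the first claim.

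By (4) and (5), there is a quadratic $Q$ with Hessian $H$ such that $|Q(v)-\Delta_{\theta_0+v}(x)|\le\eta^2\tau^2$ for $|v|\le2\tau$, where $0<\eta=\eta(\tau)\to0$. Thus $|Q(v')|\le\eta^2\tau^2$, while $Q(v'+\eta\tau w)\ge-\eta^2\tau^2$ for every unit vector $w$. It follows that $|\nabla Q(v')|\le(2+\|H\|)\eta\tau$. Expanding $Q$ around $v'$ proves the second claim. ∎

## Appendix B. Lower bounds

### B.1 Localisation

Call a regular point $\theta_0$ *good* if, for every $\kappa>0$, the set

$$
\mathcal G_\kappa=\{\theta\text{ regular}:\ C(\theta)\ge C(\theta_0)-\kappa,\ \ \|H_\theta-H_{\theta_0}\|\le\kappa^2\}
$$

has Lebesgue density one at $\theta_0$. Measurable functions are approximately continuous almost everywhere (Evans and Gariepy, 2015, §1.7), so almost every point is good.

Fix a good $\theta_0$, $K\ge1$ and $\kappa\in(0,1)$. Write $H=H_{\theta_0}$, $\Psi=\Psi(\theta_0)$, $\varepsilon=T^{-1/4}$ and $\theta_h=\theta_0+\varepsilon h$. Draw $h$ from the density

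$$
q_K(h)\propto(1-|h|^2/K^2)_+^4,
$$

and run the policy under $\theta_h$. Direct differentiation gives $\mathbb E\|\nabla^2\log q_K(h)\|\le c/K^2$. Define the scaled regret

$$
r_s(h)=\varepsilon^2\sum_{t\le sT}\Delta_{\theta_h}(x_t).
$$

Theorem 1 uses only $s=1$. Theorem 2 also uses $s=1/2$, with $T$ even.

We first reduce to bounded regret. Choose $\rho$ with $2\Psi K^2\le\kappa(\rho/2-3\Psi K^2)$. The *stopped policy* follows the original one until $\varepsilon^2\sum_t\Delta_{\theta_0}(x_t)$ exceeds $\rho$, and then plays $x^\star(\theta_0)$.

Let $|h|\le K$. By (2), the scaled regret at the switch is at least $\rho/2-3\Psi K^2$, and the remaining rounds add at most $2\Psi K^2$. So stopping multiplies $r_s(h)$ by at most $1+\kappa$. For large $T$, the stopped policy always satisfies

$$
r_s(0)\le\rho+1,\qquad r_s(h)\le2\rho+2+2\Psi K^2.\tag{6}
$$

We work with the stopped policy from now on. Every $o(1)$ is deterministic and uniform over policies, for fixed $\theta_0$, $K$ and $\kappa$.

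### B.2 Recentring

Sum (4) over the rounds and use (5) and (6). Uniformly over $|h|\le3K$,

$$
r_s(h)=Q_s(h)+o(1),\qquad Q_s(h):=r_s(0)+\langle w_s,h\rangle+\tfrac s2|h|_H^2,\tag{7}
$$

where $w_s=\varepsilon^3\sum_{t\le sT}\nabla\Delta_{\theta_0}(x_t)$. By (2) and Cauchy–Schwarz, $|w_s|\le2\sqrt{\Psi(\rho+1)}$.

Let $a_s$ be the least-norm minimiser of $Q_s$ on $\{|h|\le K\}$. Let $\bar h_s$ and $\Sigma_s$ be the posterior mean and covariance of $h$ given the history $\mathcal F_s$ of the first $sT$ rounds. Set

$$
W_s=\mathbb EQ_s(a_s),\qquad P_s=\tfrac12\mathbb E\operatorname{tr}(H\Sigma_s),\qquad U_s=\tfrac12\mathbb E|a_s-\bar h_s|_H^2.
$$

First-order optimality gives $Q_s(h)\ge Q_s(a_s)+\frac s2|h-a_s|_H^2$ for $|h|\le K$. Since $a_s$ is $\mathcal F_s$-measurable,

$$
\mathbb Er_s(h)\ge W_s+s(P_s+U_s)-o(1).\tag{8}
$$

**Lemma 7 (Exploration and estimation add).** For $\lambda\in[1/2,2]$,

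$$
(1+2\kappa)\big(\lambda W_s+P_s/\lambda\big)\ \ge\ C(\theta_0)-c(\kappa+K^{-2})-o(1).
$$

*Proof.* Let $\xi=\varepsilon^2\sum_{t\le sT}\delta_{x_t}$.

*Step 1: the centre.* Since $\mathcal G_\kappa$ has density one at $\theta_0$, every point within distance $K\varepsilon$ of $\theta_0$ lies within $o(\varepsilon)$ of $\mathcal G_\kappa$. For each history, choose $\bar\theta\in\mathcal G_\kappa$ within $o(\varepsilon)$ of $\theta_0+\varepsilon a_s$. By (7) and the bound on $w_s$,

$$
\Delta_{\bar\theta}(\xi)=Q_s(a_s)+o(1).\tag{9}
$$

This choice need not be measurable, because $\bar\theta$ disappears before we take expectations.

*Step 2: observed information.* Put $G_t=G(\theta_h;x_t,y_t)$ and

$$
N=\sum_{t\le sT}\big(G_t-(1+\kappa)I_{\theta_h}(x_t)\big).
$$

We use Lieb's theorem in the form of Tropp (2012, Corollary 3.3): for a fixed symmetric $A$ and a random symmetric $X$,

$$
\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\log\mathbb Ee^X).
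$$

Since $0\preceq G_t\preceq L\,\mathrm{Id}$, conditionally on $h$, the past and $x_t$,

$$
\log\mathbb Ee^{\kappa G_t/L}\preceq(e^\kappa-1)I_{\theta_h}(x_t)/L\preceq\kappa(1+\kappa)I_{\theta_h}(x_t)/L .
$$

Applying these two bounds round by round gives $\mathbb E\operatorname{tr}e^{\kappa N/L}\le d$. Therefore $\mathbb E\lambda_{\max}(N)_+\le L\log(1+d)/\kappa$.

*Step 3: the posterior.* The posterior density $p$ of $h$ is proportional to $q_K(h)\exp\sum_{t\le sT}\ell(\theta_h;x_t,y_t)$. It is $C^2$ with compact support, so $\int\nabla^2p=0$. Its Fisher matrix is therefore

$$
\mathcal I:=\int\nabla\log p\,(\nabla\log p)^\top p\,dh=\mathbb E\Big[\varepsilon^2\sum_{t\le sT}G_t-\nabla^2\log q_K(h)\ \Big|\ \mathcal F_s\Big].
$$

Integration by parts gives $\int(h-\bar h_s)(\nabla\log p)^\top p\,dh=-\mathrm{Id}$. By Cauchy–Schwarz, $\Sigma_s\succeq\mathcal I^{-1}$.

By Assumption 2(3), $(1+\kappa)I_{\theta_h}(\xi)\preceq(1+2\kappa)I_{\bar\theta}(\xi)$ for all $|h|\le K$ and large $T$. Thus

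$$
\mathcal I\preceq(1+2\kappa)I_{\bar\theta}(\xi)+\zeta\,\mathrm{Id},\qquad \zeta=\mathbb E\big[\varepsilon^2\lambda_{\max}(N)_++\|\nabla^2\log q_K(h)\|\ \big|\ \mathcal F_s\big].
$$

By Step 2, $\mathbb E\zeta\le c/K^2+o(1)$.

*Step 4: a competitor in (1).* Let $\xi'=(1+2\kappa)\xi+(\zeta+\kappa)\xi_0$. Then $I_{\bar\theta}(\xi')\succeq\mathcal I+\kappa\,\mathrm{Id}$, so its inverse is bounded both by $\Sigma_s$ and by $\kappa^{-1}\mathrm{Id}$. Using $\bar\theta\in\mathcal G_\kappa$,

$$
C(\theta_0)-\kappa\le\mathcal V_{\bar\theta}(\lambda\xi')\le\lambda\big[(1+2\kappa)\Delta_{\bar\theta}(\xi)+c(\zeta+\kappa)\big]+\frac{\operatorname{tr}(H\Sigma_s)+d\kappa}{2\lambda}.
$$

Insert (9) and take expectations. ∎

### B.3 The lower bounds in Theorem 1

Combine (8) and Lemma 7 with $s=\lambda=1$. Undo the stopping and let $\kappa\to0$. This gives

$$
\liminf_{T\to\infty}\int q_K(h)\frac{R_T(\theta_h)}{\sqrt T}\,dh\ \ge\ C(\theta_0)-\frac c{K^2},
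$$

which proves the lower bound in (a).

For (b), extend $\pi$ by zero, and let $\theta_0$ also be a Lebesgue point of $\pi$. The stopped regret is bounded by (6). In its $q_K$-average, we may therefore replace a weight $\pi(\theta_h)$ by $\pi(\theta_0)$ at cost $o(1)$. The same argument then gives

$$
\liminf_{T\to\infty}\int q_K(h)\pi(\theta_h)\frac{R_T(\theta_h)}{\sqrt T}\,dh\ \ge\ \pi(\theta_0)\Big(C(\theta_0)-\frac c{K^2}\Big).\tag{10}
$$

Integrated over $\theta_0\in\mathbb R^d$, the integral on the left equals $T^{-1/2}\int R_T\pi$. Apply Fatou's lemma and let $K\to\infty$. ∎

### B.4 Proof of Theorem 2

Let $v=a_1-a_{1/2}$ and $Q=Q_1-Q_{1/2}$. The quadratic $Q$ has Hessian $H/2$. It approximates the regret of the second half of the rounds, so $Q\ge-o(1)$ on $\{|h|\le3K\}$.

Optimality of $a_1$ and of $a_{1/2}$ gives, respectively,

$$
\langle\nabla Q_1(a_1),v\rangle\le0,\qquad \langle\nabla Q_{1/2}(a_1),v\rangle\ge\tfrac12|v|_H^2 .
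$$

Hence $-o(1)\le Q(a_1+v)\le Q(a_1)-\frac14|v|_H^2$. Also $Q_{1/2}(a_1)\ge Q_{1/2}(a_{1/2})+\frac14|v|_H^2$. Adding these bounds,

$$
W_1-W_{1/2}\ge\tfrac12\mathbb E|v|_H^2-o(1).
$$

Orthogonality of posterior means gives $P_{1/2}-P_1=\frac12\mathbb E|\bar h_1-\bar h_{1/2}|_H^2$. Write $\bar h_1-\bar h_{1/2}=v+(\bar h_1-a_1)+(a_{1/2}-\bar h_{1/2})$. Cauchy–Schwarz with weights $\frac45,\frac1{10},\frac1{10}$ yields

$$
P_{1/2}-P_1\le\tfrac54(W_1-W_{1/2})+10(U_1+U_{1/2})+o(1).
$$

Use this to eliminate $U_1+U_{1/2}$ from (8):

$$
\mathbb E[r_1+2r_{1/2}]\ge\tfrac78W_1+\tfrac9{10}P_1+\tfrac{17}8W_{1/2}+\tfrac{11}{10}P_{1/2}-o(1).
$$

Apply Lemma 7 with $\lambda^2=35/36$ for $s=1$ and $\lambda^2=85/44$ for $s=1/2$. Integrating as in B.3 gives, along even $T$,

$$
\liminf\frac1{\sqrt T}\int(R_T+2R_{T/2})\,\pi\ \ge\ \Big(\sqrt{\tfrac{63}{80}}+\sqrt{\tfrac{187}{80}}\Big)\int C\pi\ \ge\ 2.4162\int C\pi .
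$$

For a policy independent of $T$, the left side is at most $(1+\sqrt2)\limsup_TT^{-1/2}\int R_T\pi$. Finally, $2.4162/(1+\sqrt2)>1.0008$. ∎

## Appendix C. Upper bounds

To *sample $\xi$ at size $n\ge1$* is to play each $x$ in its support $\lceil n\xi(x)\rceil$ times. The resulting estimate $\hat\theta$ maximises, over $\Theta$, the likelihood of these observations alone. A procedure that reaches round $T$ simply stops, which can only reduce its regret.

**Lemma 8 (Estimation).** Fix $\xi$ with invertible information. Then $\mathbb E_\theta|\hat\theta-\theta|^4\le c_\xi/n^2$ for all $\theta$ and $n$. If $n\to\infty$ and $\theta\to\theta_0\in\operatorname{int}\Theta$, then

$$
n\,\mathbb E_\theta(\hat\theta-\theta)(\hat\theta-\theta)^\top\to I_{\theta_0}(\xi)^{-1}.
$$

*Proof.* Let $Z$ be the total score at $\theta$, and $\Gamma(\cdot)$ the total observed information. We have $\operatorname{Cov}Z=\mathbb E\Gamma(\theta)=nI_\theta(\xi)+O(1)$. This matrix is at least $4\gamma n\,\mathrm{Id}$ for some $\gamma>0$ depending on $\xi$. By independence, $Z$ and $\Gamma(\theta)-\mathbb E\Gamma(\theta)$ have fourth moments $O(n^2)$. The map $\Gamma$ is $O(n)$-Lipschitz.

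Hence there is a fixed radius $r_0$ such that, outside an event of probability $O(n^{-2})$, we have $|Z|<\gamma nr_0$ and $\Gamma\succeq2\gamma n\,\mathrm{Id}$ within distance $r_0$ of $\theta$. Moving a distance $u\le r_0$ from $\theta$ then increases the log-likelihood by at most $|Z|u-\gamma nu^2$. Concavity gives $|\hat\theta-\theta|\le|Z|/(\gamma n)$. Since $\Theta$ is bounded, the first claim follows.

For the second claim, $\hat\theta$ is interior with probability tending to one. The likelihood equation gives

$$
\sqrt n(\hat\theta-\theta)-I_{\theta_0}(\xi)^{-1}Z/\sqrt n\to0
$$

in probability. The fourth-moment bounds upgrade this to convergence in $L^2$. ∎

### C.1 The upper bound in Theorem 1(a)

Sample $\xi$ at size $\sqrt T$, and then play $x^\star(\hat\theta)$. Let $\theta_0$ be regular and $|\theta-\theta_0|\le KT^{-1/4}$. Sampling costs $(\Delta_{\theta_0}(\xi)+o(1))\sqrt T$. By Lemmas 6 and 8, whose bounds also supply uniform integrability,

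$$
\sqrt T\,\mathbb E_\theta\Delta_\theta(x^\star(\hat\theta))\to\tfrac12\operatorname{tr}\big(H_{\theta_0}I_{\theta_0}(\xi)^{-1}\big).
$$

Thus, uniformly over these $\theta$,

$$
R_T(\theta)\le(\mathcal V_{\theta_0}(\xi)+o(1))\sqrt T.\tag{11}
$$

Take the infimum over $\xi$. ∎

### C.2 A safeguard

Call $\theta'$ *$(A,n)$-stable* if

$$
\Delta_{\vartheta}(x^\star(\theta'))\le A\big(n^{-1}+|\vartheta-\theta'|^2\big)\quad\text{for all }\vartheta\in\Theta .
$$

The learner can check this without knowing the true parameter $\theta$. If $\theta$ is regular, Lemma 6, centred at $\theta$, shows that $\theta'$ is stable whenever $A\ge36\Psi(\theta)(1+n|\theta'-\theta|^2)$. After sampling $\xi$ at size $n$, Markov's inequality and Lemma 8 therefore give

$$
\mathbb P_\theta(\hat\theta\text{ is not stable})\le\frac{c_\xi\Psi(\theta)}A,\qquad \mathbb E_\theta\big[\Delta_\theta(x^\star(\hat\theta));\ \hat\theta\text{ is stable}\big]\le\frac{c_\xi A}n.\tag{12}
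$$

The *safe policy* runs stages $j=0,1,\dots$. In stage $j$ it samples $\xi_0$ at size $n_j=2^j\sqrt T$. If the estimate is $(4^j,n_j)$-stable, it commits to $x^\star(\hat\theta)$. Otherwise it starts the next stage.

By (12), stage $j$ is reached with probability at most $\min\{1,c\Psi(\theta)4^{-j}\}$. Given that it is reached, its expected cost, including any commitment, is at most $cn_j+cT4^j/n_j\le c\,2^j\sqrt T$. Summing over $j$, the safe policy has regret at most

$$
c\sqrt{\Psi(\theta)T}.\tag{13}
$$

### C.3 Proof of Theorem 1(c)

Fix $\kappa>0$, an integer $k$ and a threshold $A$. With the designs from (3), let $j(\theta)$ be the least $j\in\{1,\dots,k\}$ such that $\mathcal V_\theta(\xi_j)\le C(\theta)+\kappa$. Set $j(\theta)=0$ if there is none, or if $\theta$ is not a regular point of $\Theta$. Consider the following policy.

1. Sample $\xi_0$ at size $T^{2/5}$. Obtain $\tilde\theta$ by adding to the estimate an independent uniform point of the centred ball of radius $T^{-1/10}$.
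2. If $j(\tilde\theta)\ge1$, sample $\xi_{j(\tilde\theta)}$ at size $\sqrt T$. If the new estimate $\hat\theta$ is $(A,\sqrt T)$-stable, commit to $x^\star(\hat\theta)$.
3. If no commitment has been made, run the safe policy.

By (12) and (13), for every regular $\theta$ and every $T$,

$$
R_T(\theta)/\sqrt T\le c_{k,A}+c\sqrt{\Psi(\theta)}.\tag{14}
$$

Almost every $\theta$ is a density point of its own level set of $j(\cdot)$. Fix such a regular $\theta$. With probability tending to one, the pilot estimate is within $T^{-1/10}$ of $\theta$. Given this, the density of $\tilde\theta$ is at most $2^d$ times the uniform density on the ball of radius $2T^{-1/10}$ around $\theta$. Hence $\mathbb P_\theta(j(\tilde\theta)=j(\theta))\to1$.

The pilot costs $o(\sqrt T)$. By (11)–(13),

$$
\limsup_{T\to\infty}\frac{R_T(\theta)}{\sqrt T}\le C(\theta)+\kappa+c\sqrt{\Psi(\theta)}\Big(\mathbf 1\{j(\theta)=0\}+\min\Big\{1,\frac{c_k\Psi(\theta)}A\Big\}\Big).
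$$

By (3) and Lemma 5, the integral of the last term is at most $\kappa$ if first $k$ and then $A$ are chosen large. The bound (14) permits the reverse Fatou lemma, so

$$
\limsup_{T\to\infty}\int_\Theta\big(R_T/\sqrt T-C\big)_+\le(1+\operatorname{vol}\Theta)\kappa .
$$

Let $\kappa$ tend to zero sufficiently slowly with $T$. This gives one policy for which $\int_\Theta(R_T/\sqrt T-C)_+\to0$. Part (b), with the uniform prior, shows that the integral of the negative part also tends to zero. ∎

## Appendix D. Proof of Proposition 3

We drop $\theta$ from the notation and write $x_0=x^\star(\theta)$.

**Lemma 9 (A certificate).** Suppose that $b_1,\dots,b_k$ satisfy $b_i^\top Hb_j=\delta_{ij}$. If $\sum_ib_i^\top I(x)b_i\le\gamma\Delta(x)$ on the support of $\xi$, then $\mathcal V(\xi)\ge k\sqrt{2/\gamma}$.

*Proof.* Let $\iota_i=b_i^\top I(\xi)b_i$. Bessel's inequality gives $H\succeq\sum_iHb_ib_i^\top H$. Cauchy–Schwarz gives $(Hb_i)^\top I(\xi)^{-1}Hb_i\ge1/\iota_i$. Thus $\mathcal V(\xi)\ge\sum_i\big(\iota_i/\gamma+1/(2\iota_i)\big)\ge k\sqrt{2/\gamma}$. ∎

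**(a)** Homogeneity of $J$ gives $H\theta=0$, so $k=\operatorname{rank}H\le d-1$. Choose $b_1,\dots,b_k$ with $b_i^\top Hb_j=\delta_{ij}$. Then $H=\sum_iHb_ib_i^\top H$.

Let $x_i=x^\star(\theta+\tau b_i)$ and $u_i=x_i-x_0=-\nabla\Delta(x_i)$. Comparing (4) with Lemma 6 over $|v|\le\tau$ shows that

$$
\Delta(x_i)=\tfrac12\tau^2+o(\tau^2),\qquad u_i=\tau Hb_i+o(\tau).
$$

Fix $\eta>0$. Put weight $\sigma/\tau^2$ on each $x_i$ and weight $k\sigma/(\eta\tau^2)$ on $x_0$, and add $\eta\xi_0$. This design has total gap $k\sigma/2+O(\eta)+o(1)$.

Since $u_iu_i^\top\preceq(1+\eta)(x_ix_i^\top+\eta^{-1}x_0x_0^\top)$, its information is at least $H/((1+\eta)\sigma)$ for small $\tau$. The second term of (1) is then at most $(1+\eta)k\sigma/2$. Letting $\tau\to0$ and then $\eta\to0$ gives $C\le k\sigma$.

If $J\ne0$, then $\theta\notin x_0^\perp$. If also $H\ne0$, there is therefore a vector $b\perp x_0$ with $b^\top Hb=1$. By (2), $\langle b,x\rangle^2\le4\Psi|b|^2\Delta(x)$. Lemma 9 gives $C>0$.

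**(b)** Let $e=\theta/S$, and let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $e^\perp$. Expanding $\mu(|\theta+v|)-\mu(S+\langle e,v\rangle)$ gives $H=\frac{\mu'(S)}S(\mathrm{Id}-ee^\top)$. For $x$ in the ball, with $u=\langle e,x\rangle$,

$$
\sum_ie_i^\top I(x)e_i\le\mu'(Su)(1-u^2)/\sigma^2\le\varrho(S)\Delta(x)/\sigma^2 .
$$

Lemma 9 with $b_i=\sqrt{S/\mu'(S)}\,e_i$ gives the lower bound.

For the upper bound, put equal weights on the points $ue\pm\sqrt{1-u^2}\,e_i$, with total gap $w$, and a positive weight on $e$. The information matrix is diagonal in this basis. If $\varrho_u$ denotes the ratio at $u$ in the definition of $\varrho$, then

$$
\mathcal V=w+\frac{(d-1)^2\sigma^2\mu'(S)}{2S\varrho_uw}.
$$

Optimising over $w$ and $u$ matches the lower bound.

In the linear case, $\varrho_u=(1+u)/S$ and $\varrho=2/S$. In the logistic case,

$$
\varrho_u=\frac{\mu(Su)}{\mu(S)}\cdot\frac{1-u^2}{1-e^{-S(1-u)}}\le1+\frac2S,
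$$

because $1/(1-e^{-a})\le1+1/a$ for $a>0$. Taking $u=S^{-1/2}$ shows that $\varrho(S)\to1$.

**(c)** The optimal price is $p^\star(z)=\langle\theta_1,z\rangle/(2s(z))$. Let $v=(\theta_1,2\theta_2)$. For any decision rule $x$,

$$
\Delta(x)=\mathbb E\big[s(z)(p-p^\star(z))^2\big],\qquad v^\top I(x)v=\frac4{\sigma^2}\mathbb E\big[s(z)^2(p-p^\star(z))^2\big]\le\frac{4s_{\max}}{\sigma^2}\Delta(x).
$$

In particular, $v$ spans the kernel of $I(x_0)$. For small $t$ we have $J(\theta+tv)=J(\theta)(1+t)^2/(1+2t)$, so $v^\top Hv=2J$. Lemma 9 with $b_1=v/\sqrt{2J}$ gives $C\ge\sigma\sqrt{J/s_{\max}}$.

Conversely, let $x$ deviate from $p^\star$ only at contexts with $s(z)\ge s_{\max}-\eta$, and let $\Delta(x)>0$. For $\xi=w\delta_x+n\delta_{x_0}$, we have $I(\xi)^{-1}\to vv^\top/(w\,v^\top I(x)v)$ as $n\to\infty$. Optimising over $w$ gives $C\le\sigma\sqrt{J/(s_{\max}-\eta)}$. Let $\eta\to0$. ∎

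## Appendix E. Proof of Theorem 4

*Step 1: LinUCB stays near the optimum.* We use the spectral growth theorem of Ben Yahmed et al. (2026), together with part (iv) of their burn-in proposition, at confidence level $1/T$. Their explicit constants give the following statement. For $\theta$ in a compact set that excludes the origin, there is a number $B_T$, polylogarithmic in $T$ and independent of $\theta$, such that with probability at least $1-1/T$,

$$
|x_t-x^\star(\theta)|\le B_T\,t^{-1/4}\quad\text{for all }B_T\le t\le T .
$$

Fix a regular $\theta_0\ne0$ and put $x_0=x^\star(\theta_0)$. Let $\mathcal X'$ be the intersection of $\mathcal X$ with an open ball that has rational centre and radius and contains $x_0$. Uniformly for $\theta$ near $\theta_0$, the number $N'$ of plays outside $\mathcal X'$ satisfies $\mathbb E_\theta N'=o(\sqrt T)$.

*Step 2: a restricted lower bound.* The map $\nabla(J^2)=2J\nabla J$ is a homeomorphism of $\mathbb R^d$, so $\mathcal X'$ spans $\mathbb R^d$. Let $C_{\mathcal X'}$ be the infimum (1) over designs supported on $\mathcal X'$. There are countably many such sets, so almost every $\theta_0$ is good for all the functions $C_{\mathcal X'}$ at once.

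Repeat the proof of Lemma 7 with three changes:

- Choose $\xi_0$ supported on $\mathcal X'$.
- Restrict $\xi$ to $\mathcal X'$ in Steps 3 and 4. This can only decrease its total gap.
- Add $3L\varepsilon^2N'$ to $\zeta$. This covers the discarded information and has expectation $o(1)$.

We obtain (10) with $C_{\mathcal X'}(\theta_0)-c_{\mathcal X'}/K^2$ in place of $C(\theta_0)-c/K^2$. Take the positive part and the supremum over $\mathcal X'$, apply Fatou's lemma, and let $K\to\infty$ by monotone convergence. It remains to show that $\sup_{\mathcal X'}C_{\mathcal X'}(\theta_0)\ge(d-1)\sigma$.

*Step 3: the cost of local exploration.* The matrix $\nabla^2(J^2)=2JH+2x_0x_0^\top$ is positive definite. Hence $x_0^\perp$ has a basis $b_1,\dots,b_{d-1}$ with $b_i^\top Hb_j=\delta_{ij}$.

Fix $\eta>0$ and put $\tilde H=H+\eta\,\mathrm{Id}$. For $x\in\mathcal X'$, let $u=x-x_0$ and $v=\tilde H^{-1}u$. If $\mathcal X'$ is small enough, (4) gives

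$$
0\le\Delta_{\theta_0+v}(x)\le\Delta_{\theta_0}(x)-\tfrac12u^\top\tilde H^{-1}u .
$$

The Gram matrix of the $b_i$ with respect to $\tilde H$ is $\mathrm{Id}+O(\eta)$. Therefore

$$
\sum_i\langle b_i,x\rangle^2=\sum_i\langle b_i,u\rangle^2\le(1+O(\eta))\,u^\top\tilde H^{-1}u\le(2+O(\eta))\,\Delta_{\theta_0}(x).
$$

Lemma 9 gives $C_{\mathcal X'}(\theta_0)\ge(1-O(\eta))(d-1)\sigma$. Letting $\eta\to0$ proves the first claim.

*Step 4: a rounded corner.* For $r\in(0,1]$, let $\mathcal X$ be the convex body with support function

$$
J(\theta)=\tfrac12\big(\|\theta\|_4+r\|\theta\|_2\big).
$$

It lies in the unit ball. It contains a neighbourhood of the origin and the points $e_i/2$, where the $e_i$ are now the coordinate vectors. Away from the origin, $\nabla^2(J^2)$ is continuous, positive definite and homogeneous of degree zero. Thus $\mathcal X$ is smooth and strongly convex.

The Hessian of $\|\cdot\|_4$ vanishes at $e_1$. On a small ball $\Theta$ around $e_1$, we therefore have $\|H_\theta\|\le r$ and $\Delta_\theta\le4$. Putting weight $w$ on each $e_i/2$ gives

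$$
C(\theta)\le\inf_{w>0}\Big(4dw+\frac{2\sigma^2dr}w\Big)\le6\sigma d\sqrt r\qquad(\theta\in\Theta).
$$

Take $r$ small and $\pi$ uniform on $\Theta$. ∎
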